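# A Lusternik–Schnirelmann Theorem for Eigenmodes of Mechanical Systems with Two Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** A geometric eigenmode of a conservative mechanical system is an oscillation between two rest configurations along a curve without self-intersections. Lyapunov subcenter theory provides such motions close to a non-resonant equilibrium. We prove their existence far from equilibrium, for all smooth systems with two degrees of freedom. Every compact potential well with nonempty regular boundary contains at least two geometric eigenmodes, and a well with first Betti number $b$ contains $b+1$ pairwise disjoint ones. No convexity, symmetry or non-degeneracy is assumed. For disk-shaped wells the bound two is optimal, and it strengthens the two-dimensional case of Seifert's conjecture to orbits without self-intersections. In a disk, an eigenmode that meets all other eigenmodes is crossed by every other trajectory of the same energy in the well, and by some eigenmode exactly once. A point-symmetric disk contains an eigenmode through its center, and two under a convexity condition. An example shows that the second can be absent without that condition.

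## 1 Introduction

A robot that follows a natural oscillation of its own mechanics needs actuation mainly to compensate for losses. For pick-and-place tasks the useful oscillations are *brake orbits*, which come to rest at two configurations and travel back and forth between them. A brake orbit whose configuration curve does not intersect itself is a *geometric eigenmode* [1, 2]. On such a motion the configuration determines the velocity up to sign, as it does on a linear normal mode.

Wotte, Sachtler, Albu-Schäffer, Stramigioli and Della Santina [1] study these motions for conservative mechanical systems (CMs). They show that non-resonant Lyapunov subcenter manifolds consist of brake orbits, and that with two degrees of freedom self-intersections do not develop along such a family. Their computations follow the families to high energies. The existence theory, however, is local. It does not say whether any geometric eigenmode is available at an energy prescribed by a task.

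We answer this question for two degrees of freedom. Motion at energy $E$ is confined to a component of $\{V\le E\}$, where $V$ is the potential. We call the component a *well* if it is compact and has a nonempty boundary $\{V=E\}$ free of critical points of $V$. For wells of smooth systems, the results are:

1. Theorem 4.1: every well contains two geometric eigenmodes that meet at most once, and a well with first Betti number $b$ contains $b+1$ disjoint ones. The theorem also characterizes the eigenmodes of a disk-shaped well that are crossed by all other trajectories.
2. Theorem 4.2: a point-symmetric disk contains a geometric Rosenberg mode, that is, an eigenmode through the center. It also contains either a second Rosenberg mode or three disjoint eigenmodes.
3. Corollary 4.3: in a disk satisfying a convexity condition on inertia and potential, any two eigenmodes meet. With point symmetry this gives two Rosenberg modes.

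The first result is the counterpart, for brake orbits, of the theorem on three simple closed geodesics on a sphere. The usual min-max proof does not carry over. The boundary of a well has zero length in the relevant metric, so a limit curve may run along one brake orbit several times, and different critical values need not give different orbits. We use curve shortening only to find one eigenmode at a time. If no other eigenmode is disjoint from it, we show that it bounds a surface of section and that trajectories released from rest reach it without forming loops. An area argument on the section then gives the second eigenmode.

Sec. 2 fixes the setting. Sec. 3 develops two ways of producing eigenmodes. Sec. 4 states the main results, Sec. 5 treats examples, and Sec. 6 concludes. The main results are proved in Appendix A.

### 1.1 Related literature

Seifert [3] found a brake orbit in ball-shaped wells and suggested that there are at least as many as degrees of freedom. Existence in general wells is due to Bolotin [4] and to Gluck and Ziller [5]. Giambò, Giannoni and Piccione obtained two brake orbits in a ball [6], and their preprint [7] addresses the full conjecture. Liu and Zhang [8] settled the even convex case. Gao and Li [9] recently obtained multiplicity results under real dynamical convexity. For dynamically convex systems with two degrees of freedom, Frauenfelder and Kang [10] constructed invariant surfaces of section and proved that there are two or infinitely many brake orbits. These counts allow self-intersections in configuration space.

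Less is known about orbits without self-intersections. Bolotin and Kozlov [11] obtained them by minimization when the boundary is disconnected. Rademacher [12] removes self-intersections by generic perturbations of the potential. That is impossible on a surface, where transversal crossings are stable. For a general disk-shaped well we know of no earlier proof that even one geometric eigenmode exists.

In Riemannian geometry, the theorem of Lusternik and Schnirelmann [13] was proved by Grayson [14] with the curve shortening flow. Ko [15] obtained two embedded free boundary geodesics in disks with strictly convex boundary. A well has a degenerate boundary, and the curves parallel to it are concave.

Several of our ideas have precedents. The boundary coordinates go back to [3], and modifying the metric in a collar to [3, 5]. Sections over simple geodesics are due to Birkhoff [16]. The link between trapped geodesics and locally minimizing ones appears, for closed surfaces, in [17, 18]. The use of area to intersect symmetry lines is classical for reversible maps; see [19].

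## 2 Preliminaries and problem statement

### 2.1 Notation

Manifolds, metrics and potentials are $C^\infty$. For a compact surface $D$ we write $D^\circ=D\setminus\partial D$. An *arc* is a path in $D$ with both endpoints on $\partial D$. It is *simple* if it is injective and meets $\partial D$ only at its endpoints. Competitors in length comparisons are piecewise smooth. We write $f\asymp h$ if $f/h$ lies between two positive constants.

### 2.2 Conservative mechanical systems

Let $\mathcal Q$ be a surface with a Riemannian metric $M$, the inertia tensor, and let
$$H(q,P)=\tfrac12M(q)^{-1}(P,P)+V(q).$$

**Definition 2.1 (Well).** A *well* at energy $E$ is a compact component $D$ of $\{V\le E\}$ such that $\partial D=D\cap\{V=E\}$ is nonempty and $dV\ne0$ on $\partial D$.

We fix a well. All trajectories have energy $E$ and lie in $D$. Their squared speed is
$$\rho=2(E-V),$$
so they are at rest exactly on $\partial D$. The time reversal of a trajectory is a trajectory. Hence a trajectory is even about each time of rest, and two such times make it a periodic brake orbit. A trajectory released from rest is called a *ray*.

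**Definition 2.2 (Eigenmode, cf. [1]).** A *geometric eigenmode*, or *eigenmode* for short, is a brake orbit that traces a simple arc between consecutive times of rest. We identify it with this arc.

Uniqueness of solutions and time reversal give:

**(U)** Two trajectories that are tangent at a point of $D^\circ$, or that share a point of $\partial D$, agree up to a shift and a possible reversal of time.

### 2.3 The Jacobi metric

In $D^\circ$, trajectories are reparametrized geodesics of $g=\rho M$, with length element $\rho\,dt$. Lengths $L$, distances and geodesics refer to $g$ unless stated otherwise. Collapsing $\partial D$ to a point gives a compact metric space $D/\partial D$.

The energy level is compact and contains no equilibrium. The length covered in unit time therefore has a positive lower bound, which gives:

**(B)** A geodesic of finite length that tends to $\partial D$ comes to rest there in finite time.

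Let $q(t,\theta)$ be the ray from $\theta\in\partial D$. It is even in $t$, hence smooth in $(t^2,\theta)$ [20], and its derivative with respect to $t^2$ at $t=0$ is $-\frac12\nabla V$. Thus $(t^2,\theta)$ are coordinates on a collar of $\partial D$, and eigenmodes are smooth arcs that meet $\partial D$ orthogonally with respect to $M$.

Let $r$ be length along the rays. By the first variation formula, $dr$ is their momentum, so they are orthogonal to the levels of $r$. Since $\rho\asymp t^2$ and $r\asymp t^3$,
$$g=dr^2+G(r,\theta)\,d\theta^2,\qquad G=\rho/|d\theta|_M^2\asymp r^{2/3}.\tag{1}$$

### 2.4 Curve shortening

**Theorem 2.3 (Grayson [14]).** Let a smooth embedded closed curve on a Riemannian two-sphere move by its curvature vector. It stays embedded. Either it converges to a point in finite time, or it exists for all time and its curvature tends uniformly to zero.

We also use the standard properties of this flow [14, 21]. Solutions are unique and depend continuously on the initial curve over compact intervals of existence. Length does not increase, closed geodesics are stationary, and disjoint curves remain disjoint.

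### 2.5 Problem statement

1. How many eigenmodes must a well contain?
2. When is an eigenmode crossed by all other trajectories?
3. How many eigenmodes must pass through the center of a point-symmetric well?

## 3 Eigenmodes in potential wells

### 3.1 Limits of simple curves

Call a sequence of rectifiable curves $\alpha_j$ *asymptotically geodesic* if each point of $D^\circ$ has a neighborhood $U$ with the following property. For subpaths of $\alpha_j$ in $U$, the length minus the distance between the endpoints tends to zero as $j\to\infty$, uniformly over the subpaths.

**Lemma 3.1 (Limits).** Let $\alpha_j$ be an asymptotically geodesic sequence of simple arcs, or of simple closed curves in $D^\circ$, with bounded lengths. With constant speed parametrizations, a subsequence converges uniformly in $D/\partial D$ to a path $\alpha$.

If $\alpha$ meets the boundary, each of its excursions into $D^\circ$ is an eigenmode of length at most $\lim L(\alpha_j)$. Otherwise $\alpha$ is a closed geodesic or a point. If all $\alpha_j$ avoid an eigenmode $\gamma$, each of these geodesics equals $\gamma$ or is disjoint from it.

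*Proof.* The Arzelà–Ascoli theorem gives a subsequence along which the curves and their lengths converge. If $\alpha$ is not constant, the hypothesis makes it locally distance minimizing in $D^\circ$, hence a geodesic there. By (B), each excursion is a brake orbit between consecutive times of rest.

A transversal self-intersection of an excursion would persist in $\alpha_j$. By (U), any other self-intersection, including a coincidence of the endpoints, would force a time of rest inside the excursion. So the excursion is simple. A transversal intersection with $\gamma$ would also persist, and (U) gives the last assertion. ∎

### 3.2 Minimization around obstacles

A compact set $Z\subset D$ is an *obstacle* if, for each point of $D^\circ$ and each sufficiently small geodesic ball $U$ centered there, all components of $U\setminus Z$ are convex. Finite unions of obstacles are obstacles. We need two kinds.

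- **Compact unions of complete trajectories.** Here $Z\cap U$ is a union of geodesic chords of $U$. Two points in one component of the complement lie on the same side of every chord, and so does the segment joining them.
- **Lassos.** A lasso is a ray stopped at its first self-intersection, when this occurs before it comes to rest again. The intersection is transversal by (U). In a small ball about that point, the lasso consists of a diameter and a radius, which leave three convex sectors.

**Lemma 3.2 (Minimizers).** Let $Z$ be an obstacle, possibly empty. Let $c$ be a path in $D^\circ$ that is closed or has both endpoints in $Z$. Let $\mathcal A$ be the set of arcs in $D\setminus Z$ with odd intersection number with $c$. Suppose $\mathcal A\ne\emptyset$, and put $m=\inf_{\mathcal A}L$.

Then some eigenmode $\tau$ with $L(\tau)\le m$ meets $c$, and either meets $Z$ or belongs to $\mathcal A$. Every eigenmode contained in $Z$ equals $\tau$ or is disjoint from $\tau$.

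*Proof.* Take a minimizing sequence. After small perturbations, its arcs meet $\partial D$ only at two distinct endpoints and have finitely many transversal double points. At a double point, reverse the loop between the two passages and separate the resulting corners. This removes the double point, preserves the intersection number modulo two, and changes the length arbitrarily little. So we may take the arcs $\alpha_j$ to be simple.

A subpath in a small ball $U$ lies in a convex component of $U\setminus Z$. Replacing it by a geodesic segment gives another member of $\mathcal A$. Hence the sequence is asymptotically geodesic, and Lemma 3.1 applies.

Each $\alpha_j$ meets $c$, which has positive distance from $\partial D$. Thus at least one excursion of the limit meets $c$, and only finitely many do. If one of them meets $Z$, take it as $\tau$. Otherwise their intersection numbers with $c$ add up, modulo two, to that of $\alpha_j$ for large $j$. One of them is then odd, and we take it as $\tau$. The last assertion follows from Lemma 3.1. ∎

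### 3.3 Cells with minimizing sides

A *strip* along an eigenmode $\gamma$ is the image of $[0,1]\times(0,1]$ under an embedding $[0,1]^2\to D$ that maps $[0,1]\times\{0\}$ onto $\gamma$ and maps exactly $\{0,1\}\times[0,1]$ into $\partial D$. The strip lies on one side of $\gamma$ and has two *ends* on $\partial D$.

**Definition 3.3 (Minimizing side).** An eigenmode $\gamma$ is *minimizing* on a side if, for some strip on that side, every path in the strip that joins its two ends has length at least $L(\gamma)$.

This property passes to thinner strips.

Let $\Gamma$ be a finite, possibly empty, union of disjoint eigenmodes. A component $\Omega$ of $D\setminus\Gamma$ is a *cell* if it becomes a closed disk $\widehat\Omega$ when $D$ is cut along $\Gamma$. The boundary of $\widehat\Omega$ consists of *sides* $\gamma_1,\dots,\gamma_\nu$, which are copies of eigenmodes in $\Gamma$, alternating with intervals of $\partial D$. The case $\nu=0$, $\Omega=D$ is allowed.

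**Theorem 3.4 (Cells).** If every side of a cell $\Omega$ is minimizing toward $\Omega$, then $\Omega$ contains an eigenmode.

*Proof.* Suppose it contains none. Put $\Omega^\circ=\Omega\setminus\partial D$ and $\ell=\sum_iL(\gamma_i)$. We construct a closed curve that cannot shrink past a fixed disk, and use it as a moving barrier for arcs.

*Step 1: There is an open annulus $A\subset\Omega^\circ$, with $\Omega^\circ\setminus A$ compact, in which every non-contractible closed curve has length greater than $\ell$.*

For $\nu=0$ take a collar. Otherwise choose disjoint strips $N_i$ along the sides as in Definition 3.3. We may assume that their ends have a common $\theta$-width $2\theta_0$, and that near the ends they are bounded by rays. Choose thinner strips $N_i'\subset N_i$ of the same kind with end width $\theta_0$.

Take $r_0$ so small that $\{r\le r_0\}$ meets each strip in two coordinate rectangles, and that
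$$G\ge(\pi/2\theta_0)^2r^2\quad\text{for }r\le r_0.$$
This is possible by (1). Let $A$ be the union of $\Omega\cap\{0<r<r_0\}$ and the interiors of the $N_i'$.

The set $A\cap(N_i\setminus N_i')$ consists of two rectangles, which we call windows. Each has an outer edge $\theta=\theta_*$ on the border of $N_i$ and an inner edge on the border of $N_i'$. On a window, the function
$$h=r\sin\frac{\pi|\theta-\theta_*|}{2\theta_0}$$
satisfies $|dh|_g\le1$. It equals $0$ on the outer edge and $r$ on the inner edge. So a path in the window from the outer edge to a point of the inner edge is at least as long as the ray from $\partial D$ to that point.

A non-contractible closed curve in $A$ contains a subpath in $A\cap N_i$ from one outer edge to the other. Replace its first and last window crossings by rays. The result joins the ends of $N_i$ and is no longer than the subpath, so the subpath has length at least $L(\gamma_i)$. The curve also has positive length outside the $N_i$. This proves Step 1.

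*Step 2: A length gap.* Fix a closed disk $B_0\subset\Omega^\circ$ whose interior contains $\Omega^\circ\setminus A$. We claim that, for some $\eta>0$, every Jordan curve in $\Omega^\circ\setminus\operatorname{int}B_0$ that surrounds $\operatorname{int}B_0$ and touches $\partial B_0$ has length at least $\ell+\eta$.

Otherwise there are such curves with lengths tending to $\ell$. Replacing a subpath in a small ball by a geodesic segment keeps them non-contractible in $A$, because $\Gamma$ is an obstacle and the curves stay away from $\Omega^\circ\setminus A$. By Step 1 they are asymptotically geodesic.

The limit in Lemma 3.1 contains a point of $\partial B_0$. If the limit meets $\partial D$, the excursion through that point is an eigenmode in $\Omega$. If not, the limit is a non-contractible closed curve in $A$ of length at most $\ell$. Both are impossible, which proves the claim.

By following $\partial\widehat\Omega$ closely, choose a smooth Jordan curve $\beta\subset\Omega^\circ\setminus B_0$ that surrounds $B_0$ and has $L(\beta)<\ell+\eta$. Let $B_1\subset\Omega^\circ$ be the closed disk it bounds.

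*Step 3: Smoothing the boundary.* Choose an oriented smooth simple arc $\alpha^0\subset\Omega\setminus B_1$ that follows rays near its endpoints. By a compactly supported isotopy of the open disk $\Omega^\circ$, push its middle part across $B_1$. This gives simple arcs $\alpha^s$, $s\in[0,1]$, such that $\alpha^0$ and $\alpha^1$ avoid $B_1$ and have it on opposite sides.

Use $(r,\theta)$ as smooth coordinates up to $r=0$. Let $G\le Cr^{2/3}$, and let $\psi:[0,\infty)\to[0,1]$ be a smooth cutoff that equals $1$ near $0$ and vanishes on $[1,\infty)$. Define $g_\delta$ by replacing $G$ in (1) with
$$G_\delta=\psi(r/\delta)\,C\delta^{2/3}+\bigl(1-\psi(r/\delta)\bigr)G.$$
Then $g_\delta\ge g$, with equality outside the collar $r<\delta$. The metric $g_\delta$ is a product near $r=0$, and the lines $\theta=\text{const}$ remain geodesics. For small $\delta$ the sides of $\Omega$ are therefore $g_\delta$-geodesics. The $g_\delta$-lengths of the $\alpha^s$ have a bound $L_0$ independent of $s$ and $\delta$.

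Fix $\delta$ so small that $g_\delta=g$ on $B_1$ and that the following holds:

**(∗)** Every simple arc in $\Omega$ with $g_\delta$-length at most $L_0$ and absolute $g_\delta$-curvature at most $\delta$ avoids $B_1$.

Such a $\delta$ exists. Counterexamples with $\delta\to0$ would be asymptotically geodesic, and Lemma 3.1 would give an eigenmode in $\Omega$ through a point of $B_1$.

Double $(\widehat\Omega,g_\delta)$ along $r=0$, and call the fixed set of the resulting reflection the mirror. The double is a sphere with $\nu$ holes bounded by closed geodesics. Cap the holes and extend the metric smoothly. Under curve shortening, a curve that starts in the double of $\Omega$ stays there, since it cannot meet these geodesics.

*Step 4: The barrier.* Let $\beta_t$ be the flow of $\beta$. It stays disjoint from its mirror image, so it stays in $\Omega^\circ$. Since $g\le g_\delta$,
$$L(\beta_t)\le L_{g_\delta}(\beta_t)\le L(\beta)<\ell+\eta.$$
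By Step 2 there is no first time at which $\beta_t$ touches $B_0$. Thus it always surrounds $B_0$, and by Theorem 2.3 it exists for all time.

*Step 5: The contradiction.* Flow the double of $\alpha^s$. By uniqueness, the reflection continues to map the curve to itself, reversing its parameter. Being embedded, the curve meets the mirror in exactly two points. Its half in $\Omega$ is therefore an oriented simple arc $\alpha^s_t$.

Call $t$ *clear* for $s$ if $\alpha_t^s\cap B_1=\emptyset$. Every $s$ has a clear time. Indeed, by Theorem 2.3 either the curve converges to a point, which lies on the mirror, or its curvature tends to zero and (∗) applies.

If $t_0$ is clear, then $\alpha^s_{t_0+t}$ stays disjoint from $\beta_t$. It has endpoints on the mirror, so it lies outside $\beta_t$ and avoids $B_0$. Consequently $B_0$ lies on the same side of $\alpha_t^s$, left or right, at all clear times.

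By continuous dependence, this side is a locally constant function of $s\in[0,1]$. But $t=0$ is clear for both $s=0$ and $s=1$, and there the sides differ. This contradiction proves the theorem. ∎

## 4 Number and position of eigenmodes

### 4.1 General wells

The first theorem uses no symmetry beyond the time reversal common to all CMs.

**Theorem 4.1 (Eigenmodes).** Let $D$ be a well of a smooth CM with two degrees of freedom, and let $b=1-\chi(D)$ be its first Betti number.

1. *Disjoint modes:* $D$ contains $b+1$ pairwise disjoint eigenmodes.
2. *Section:* Suppose $D$ is a disk and no eigenmode is disjoint from the eigenmode $\gamma$. Then every other trajectory of energy $E$ in $D$ crosses $\gamma$ transversally at arbitrarily large positive and negative times.
3. *Crossing mode:* Under the assumptions of property 2, some eigenmode meets $\gamma$ in exactly one point.

In particular, every well contains two eigenmodes with at most one common point.

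*Proof.* See Appendix A.1–A.3. ∎

The assumption on $\gamma$ in property 2 is clearly necessary. So whether $\gamma$ can serve as a Poincaré section for the whole well is decided by the eigenmodes alone.

### 4.2 Spatially symmetric wells

Following [1], call $D$ *point-symmetric* if a smooth involution $\varphi:D\to D$ preserves $M$ and $V$ and fixes a point $\bar q\in D^\circ$ with $d\varphi(\bar q)=-\mathrm{id}$. The standard case is $M(-q)=M(q)$, $V(-q)=V(q)$ and $0\in D^\circ$. The point $\bar q$ is then an equilibrium, which need not be stable. A *geometric Rosenberg mode* is an eigenmode through $\bar q$.

**Theorem 4.2 (Rosenberg modes).** A point-symmetric disk-shaped well contains a geometric Rosenberg mode $\gamma$ for which at least one of the following holds:

1. A second geometric Rosenberg mode meets $\gamma$ only at $\bar q$.
2. There is an eigenmode $\sigma$ such that $\gamma$, $\sigma$ and $\varphi(\sigma)$ are pairwise disjoint.

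*Proof.* See Appendix A.4. ∎

Disjoint modes can be excluded by a pointwise condition on the model. Let $K$ be the Gaussian curvature of $M$.

**Corollary 4.3 (Convex wells).** Let $D$ be a disk-shaped well on which
$$\operatorname{Hess}_MV+2(E-V)K\,M\quad\text{is positive definite}.\tag{2}$$
Then any two eigenmodes meet, so the conclusions of properties 2 and 3 in Theorem 4.1 hold for every eigenmode. If $D$ is also point-symmetric, it contains two geometric Rosenberg modes that meet only at $\bar q$.

*Proof.* See Appendix A.5. ∎

## 5 Examples

### 5.1 Euclidean system: Two uncoupled masses

Let $M$ be Euclidean and $V=\frac12(q_1^2+\omega^2q_2^2)$ with $\omega$ irrational. At each positive energy, the only periodic motions are the two oscillations along the axes. The number two in Theorem 4.1 and Corollary 4.3 is therefore optimal.

### 5.2 Non-Euclidean system: Double pendulum

The gravitational potential of the double pendulum in [1] has the form
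$$V=-a\bigl(2\cos q_1+\cos(q_1+q_2)\bigr),\qquad a>0,$$
on the torus. Its critical values are $\pm a$ and $\pm3a$. For every inertia tensor, Theorem 4.1 gives the following bounds.

| Energy | Well | Eigenmodes |
|---|---|---|
| $-3a<E<-a$ | disk | at least 2 |
| $-a<E<a$ | annulus | at least 2, disjoint |
| $a<E<3a$ | torus with a hole | at least 3, disjoint |

With linear springs in both joints and no gravity, the configuration space is $\mathbb R^2$ and every well is a disk. Two eigenmodes then exist at every energy above the minimum.

### 5.3 A symmetric well with only one Rosenberg mode

Let $V=(q_1^2-1)^2+q_2^2$, and let $g_0$ be the Jacobi metric at $E=1$ for Euclidean inertia. The separatrix that leaves the origin along the positive $q_1$-axis is a $g_0$-geodesic.

Inside a small disk $B$ about $(1,0)$, modify this curve so that it has one transversal double point, keeping both branches $g_0$-geodesic near that point. Let $\kappa$ be its geodesic curvature with respect to a unit normal $\mathbf n$. Choose a function $w$ supported in $B$ with $\partial_{\mathbf n}w=\kappa$ along the curve. The curve is then a geodesic of $e^{2w}g_0$. Extend $w$ evenly and set $M=e^{2w}(dq_1^2+dq_2^2)$.

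For $E>1$ the well is a point-symmetric disk, and the system is separable on $|q_1|\le\frac12$. A trajectory that leaves the origin with $\dot q_1=0$ is the eigenmode on the $q_2$-axis.

A trajectory that leaves with $\dot q_1>0$ keeps $\dot q_1>0$ until $q_1=\frac12$. Its state there tends to that of the separatrix as $E\downarrow1$, uniformly in the initial direction. For $E$ close to $1$ it therefore follows the loop and crosses itself before coming to rest. The case $\dot q_1<0$ is symmetric. So these wells have exactly one geometric Rosenberg mode, and the second alternative in Theorem 4.2 cannot be omitted.

## 6 Conclusion

For smooth CMs with two degrees of freedom, the existence of geometric eigenmodes requires neither small amplitude nor non-resonance. Every compact well with nonempty regular boundary has at least two. Point symmetry places one of them through the center of a disk, and condition (2) places two there.

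The results concern one energy at a time, and do not assert that the modes form continuous families reaching an equilibrium. We also leave open whether $b+1$ is the least possible number of eigenmodes for $b\ge1$, and whether every well with three or more degrees of freedom contains a geometric eigenmode.

## A Proofs

### A.1 Disjoint modes

We prove property 1 of Theorem 4.1 by cutting $D$ down to a cell. Let $\Gamma$ be a finite union of disjoint eigenmodes, each minimizing on both sides, such that $\Omega=D\setminus\Gamma$ is connected. Initially $\Gamma=\emptyset$.

Suppose $\Omega$ is not a cell. The cut surface is then not a disk, so it contains a non-separating properly embedded arc. Each of its boundary circles contains an interval of $\partial D$, so we may slide the endpoints of this arc onto $\partial D\cap\Omega$. Choose a closed curve $c\subset\Omega\cap D^\circ$ that crosses the arc once.

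Apply Lemma 3.2 with $Z=\Gamma$. The eigenmode $\tau$ meets $c$, so it is not part of $\Gamma$ and is therefore disjoint from $\Gamma$. Hence $\tau\in\mathcal A$ and $L(\tau)=m$. Paths joining the ends of a thin strip along $\tau$ also belong to $\mathcal A$, so $\tau$ is minimizing on both sides. Its intersection number with $c$ is odd, so $\Omega\setminus\tau$ is connected. We add $\tau$ to $\Gamma$.

Each cut raises the Euler characteristic by one. After $b$ cuts we have a cell with minimizing sides, and Theorem 3.4 gives a further eigenmode inside it. ∎

### A.2 Section property

Let $D$ be a disk and $\gamma$ an eigenmode. Let $D_+$ and $D_-$ be the components of $D\setminus\gamma$.

#### A.2.1 Coordinates along an eigenmode

Extend $\gamma$ slightly beyond its endpoints $e_0,e_1$, and take Fermi coordinates for $M$:
$$M=dx^2+J(x,y)^2dy^2,\qquad J(0,y)=1.$$
Here $\gamma=\{x=0,\ 0\le y\le Y\}$, and $x>0$ in $D_+$. On the energy level $J^2\dot y^2=\rho-\dot x^2$, so
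$$\ddot x=F(x,y)-\frac{J_x}{J}\dot x^2,\qquad F=\rho\frac{J_x}{J}-V_x.\tag{3}$$
Since $\gamma$ is a trajectory, $F(0,y)=0$ for $0\le y\le Y$. The $x$-component $u$ of a variation of $\gamma$ through trajectories of energy $E$ thus satisfies
$$\ddot u=F_x(0,y(t))\,u.\tag{4}$$
The coefficient is smooth for all $t$ and even about each time of rest.

#### A.2.2 Trajectories that accumulate on an eigenmode

**Lemma A.1.** Suppose $D_+$ contains no eigenmode and $\gamma$ is not minimizing toward $D_+$. Then no trajectory that stays in $D_+$ for $t\ge0$ has the orbit $\gamma$ in its $\omega$-limit set.

*Proof.* Suppose $\zeta$ is such a trajectory. Let $S$ be the segment $y=Y/2$. A state over $S$ close to the orbit $\gamma$ is determined by $(x,p)$, where $p=\dot x$, and by its direction of crossing. There are times $t_j\to\infty$ at which $\zeta$ crosses $S$ in a fixed direction with $(x,p)\to0$.

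*Rays near $\gamma$.* Divide $x(t_j+t)$ by $|(x,p)(t_j)|$ and pass to a subsequence. The limit is a nonzero solution $u\ge0$ of (4) on $\mathbb R$. It is positive, since any zero would be a double zero.

Adding to $u$ its reflection about a time of rest gives a positive solution with $\dot u=0$ at that time. Up to a factor, this is the normal variation of the rays starting near the corresponding endpoint $e_i$. These rays therefore foliate a neighborhood in $D$ of the part of $\gamma$ from $e_i$ to slightly beyond $S$. Let $d_i$ be length along them. Its differential is their momentum and has $g$-norm one. Set
$$f(x)=d_0(x,Y/2)+d_1(x,Y/2),\qquad f(0)=L(\gamma),\quad f'(0)=0.$$
If $f'(x)=0$ for a small $x>0$, the two rays that reach this point of $S$ join to form an eigenmode in $D_+$. So $f'$ has a fixed nonzero sign for small $x>0$.

Suppose the sign is positive. Consider a path in a thin strip from the end at $e_0$ to the end at $e_1$. Let $z$ and $z'$ be its first and last points on $S$. Its length is at least
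$$d_0(z)+\operatorname{dist}(z,z')+d_1(z')\ \ge\ d_0(z)+d_1(z)\ \ge\ L(\gamma).$$
Then $\gamma$ is minimizing toward $D_+$, contrary to assumption. Hence
$$f'(x)<0\quad\text{for small }x>0.\tag{5}$$

*Successive crossings.* For a state leaving $S$ toward $e_i$, put $v=p+\partial_xd_i$. For a state arriving from $e_i$, put $v^*=p-\partial_xd_i$. At any one crossing, $v=v^*+f'(x)$.

The map $(x,v)\mapsto(x^*,v^*)$ from a departure to the next arrival is smooth near the origin and preserves $dx\wedge dv=dx\wedge dp$. It fixes the line $v=0$ pointwise, because those states run back along a ray, come to rest, and return. Therefore
$$x^*=x+a(x,v)\,v,\qquad v^*=v\,(1+O(v)).$$
The number $a(0,0)$ is a later value of the solution of (4) with initial data $u=0$, $\dot u=1$. It is positive by Sturm's separation theorem, since (4) has a positive solution. So, while they remain near the origin, successive crossings satisfy
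$$x_{n+1}=x_n+a_nv_n,\qquad v_{n+1}=v_n(1+O(v_n))+f'(x_{n+1}),\tag{6}$$
with $C^{-1}\le a_n\le C$.

Suppose $x_0>0$, $v_0\le0$ and $\varepsilon=x_0+|v_0|$ is small. As long as the trajectory stays in $D_+$, induction with (5) and (6) shows that $v_n<0$ for $n\ge1$ and that $x_n$ does not increase. Moreover $x_{n+1}>0$ forces $|v_n|\le Cx_n$, and hence $|v_{n+1}|=O(\varepsilon)$. Thus the trajectory remains within $O(\varepsilon)$ of the orbit $\gamma$ until it leaves $D_+$.

It does leave. Otherwise (5) and (6) give
$$\sum_n|v_n|\le Cx_0,\qquad |v_{n+1}|\ge|v_n|\,(1-C|v_n|).$$
The first inequality makes the product of the factors $1-C|v_n|$ positive. The second then bounds $|v_n|$, $n\ge1$, away from zero, which contradicts the first.

*Conclusion.* Since $\zeta$ never leaves $D_+$, it has $v>0$ at $t_j$ for large $j$. By (5) it also has $v^*>0$ there. The reversed state departs with $v$-coordinate $-v^*<0$, and it stays in $D_+$ for at least the time $t_j$. By the preceding estimate, the distance from the state $\zeta(0)$ to the orbit $\gamma$ is $O(|(x,p)(t_j)|)$, which tends to zero. This is impossible, because $\zeta$ starts in $D_+$. ∎

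#### A.2.3 Escape without loops

**Lemma A.2.** Suppose $D_+$ contains no eigenmode. Then every trajectory starting in $D_+$ reaches $\gamma$ and crosses it transversally. A ray starting in $D_+$ has no self-intersection and no further time of rest before it first reaches $\gamma$.

*Proof.* The set $D_+$ is a cell with one side. By Theorem 3.4, $\gamma$ is not minimizing toward $D_+$.

We first show that no obstacle $Z'\subset D_+$ meets $D^\circ$. Otherwise choose a path $c$ from an interior point of $\gamma$ through $D_+\cap D^\circ$ to $Z'$, and apply Lemma 3.2 with $Z=\gamma\cup Z'$. The class $\mathcal A$ contains all paths joining the ends of a thin strip along $\gamma$ in $D_+$. The eigenmode $\tau$ meets $c$, so it equals $\gamma$ or lies in $D_+$. Thus $\tau=\gamma$ and $m\ge L(\gamma)$. This makes $\gamma$ minimizing toward $D_+$, a contradiction.

In particular $D_+$ contains no lasso. It contains no eigenmode either, so the assertion on rays follows.

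Now suppose a trajectory stays in $D_+$ for $t\ge0$. Its $\omega$-limit set projects to a nonempty compact union of complete trajectories in $D_+\cup\gamma$. This projection is an obstacle, so it must meet $\gamma$. None of its trajectories crosses $\gamma$ transversally, so by (U) one of them is $\gamma$. This contradicts Lemma A.1. Hence every trajectory reaches $\gamma$, and by (U) it does so transversally. ∎

If no eigenmode is disjoint from $\gamma$, Lemma A.2 applies to both sides, and by time reversal in both directions of time. This proves property 2 of Theorem 4.1.

### A.3 Crossing mode

Assume that no eigenmode is disjoint from $\gamma$. Let $\Sigma$ be the set of states of energy $E$ on $\gamma$ whose velocity points strictly into $D_+$. In the coordinates of A.2.1,
$$\Sigma=\{(y,p_y):0<y<Y,\ p_y^2<\rho(0,y)\}.$$
This is an open disk. The symplectic form restricts to $dy\wedge dp_y$, and the total area is $2L(\gamma)<\infty$.

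Call a connected one-dimensional submanifold of $\Sigma$ that is closed as a subset a *bisector* if the two components of its complement have equal area.

**Lemma A.3.** Any two bisectors meet.

*Proof.* Suppose $C$ and $C'$ are disjoint bisectors. Let $U$ be the component of $\Sigma\setminus C$ that does not contain $C'$. The connected set $U\cup C$ lies in a component $U'$ of $\Sigma\setminus C'$. Since $U'$ is open, it also contains an open set on the other side of $C$. Its area therefore exceeds that of $U$, although both are half the area of $\Sigma$. ∎

For $z\in\Sigma$, follow the trajectory through $D_+$ to its first return to $\gamma$, and then reverse the velocity. By Lemma A.2 the return exists and is transversal. This defines a smooth involution $I_+:\Sigma\to\Sigma$. The passage along the flow preserves the symplectic form and the reversal changes its sign. So $I_+$ preserves area and reverses orientation.

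The fixed set $C_+$ of $I_+$ is thus closed and a one-dimensional submanifold. A state is fixed exactly when its trajectory comes to rest halfway to the return. Hence $C_+$ is the image of the interval $\partial D\cap D_+$ under the continuous map that follows a ray to $\gamma$ and reverses it. In particular $C_+$ is nonempty and connected. The involution fixes $C_+$ pointwise and reverses orientation, so it exchanges the two components of $\Sigma\setminus C_+$. Thus $C_+$ is a bisector.

Following trajectories backward through $D_-$ gives a bisector $C_-$ in the same way. By Lemma A.3 there is a state in $C_+\cap C_-$. Its trajectory runs from rest in $D_-$ to rest in $D_+$ and meets $\gamma$ once. Both halves are simple by Lemma A.2, and they lie on different sides of $\gamma$. It is therefore an eigenmode, which proves property 3.

The last statement of Theorem 4.1 follows from property 1 if $b\ge1$. If $b=0$, then $D$ is a disk and property 1 gives an eigenmode $\gamma$. Either another eigenmode is disjoint from it, or property 3 applies. ∎

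### A.4 Rosenberg modes

Let $\alpha$ be a shortest path from $\bar q$ to $\partial D$. It exists by compactness of $D/\partial D$, and by (B) it ends at rest. Its image $\varphi(\alpha)$ is another shortest path and leaves $\bar q$ in the opposite direction.

The two paths have no other common point. A common interior point would lie at the same distance from $\bar q$ along both. Switching paths there would give a shortest path, which has no corner, so the two geodesics would coincide. They would also coincide if they had the same endpoint, by (U). Hence $\gamma=\alpha\cup\varphi(\alpha)$ is a geometric Rosenberg mode. Its midpoint by length is $\bar q$, and $\varphi$ exchanges its two sides.

If an eigenmode $\sigma$ is disjoint from $\gamma$, then $\sigma$ and $\varphi(\sigma)$ lie on different sides. This is the second alternative of Theorem 4.2.

Otherwise Appendix A.3 applies. The states in $\Sigma$ over $\bar q$ form a bisector, because the area over any part of $\gamma$ is twice the length of that part. By Lemma A.3 this bisector meets $C_+$. We obtain a simple trajectory from $\bar q$ through $D_+$ to rest. Its image under $\varphi$ lies in $D_-$ and leaves $\bar q$ in the opposite direction. Together they form the Rosenberg mode of the first alternative. ∎

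### A.5 Convex wells

Assume (2). We first show that no eigenmode $\gamma$ is minimizing on either side. Use the coordinates of A.2.1, with $x>0$ on the side in question.

We have $J_{xx}=-KJ$ and $V_{xx}=\operatorname{Hess}_MV(\partial_x,\partial_x)$. Along $\gamma$ we also have $V_x=\rho J_x/J$, because $F=0$. Differentiating $F$ in (3) gives
$$F_x(0,y)=-V_{xx}-\rho K-3\rho\,(J_x/J)^2<0.$$
Since $\partial_x(\rho J^2)=2J^2F$, it follows that
$$(\rho J^2)(x,y)<\rho(0,y)\qquad\text{for small }x>0\text{ and }0\le y\le Y.$$
In particular $\rho(x,0)$ and $\rho(x,Y)$ are negative. So the arc $x=\text{const}$ in $D$ has its $y$-range inside $(0,Y)$, and its length $\int\sqrt{\rho J^2}\,dy$ is less than $L(\gamma)$. Every strip on this side contains such arcs, so $\gamma$ is not minimizing.

Now suppose $\gamma$ and $\sigma$ are disjoint eigenmodes. Apply Lemma 3.2 with $Z=\gamma\cup\sigma$ and a path $c$ from $\gamma$ to $\sigma$ through the region between them. The resulting eigenmode $\tau$ has $L(\tau)\le m$, and it equals $\gamma$, equals $\sigma$, or belongs to $\mathcal A$. In each case, all paths joining the ends of a thin strip on one side of $\tau$ belong to $\mathcal A$. Thus $\tau$ is minimizing on that side, a contradiction.

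Hence any two eigenmodes meet. The remaining statements of Corollary 4.3 follow from Theorems 4.1 and 4.2. ∎
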